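# MINIMAX SAME-REALIZATION PREDICTION IN POLYNOMIAL TIME FOR CONTRACTIVE NONLINEAR AUTOREGRESSIONS WITH SMOOTH NOISE AND REGULARLY DECAYING MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of the next value of a nonlinear autoregression of infinite order from $n$ observations of the same trajectory. The regression function is only assumed to have Lipschitz coefficient $a_j$ at lag $j$, with $\sum_j a_j<1$. Suppose that $(a_j)$ is nonincreasing, that $j^3a_j$ is nonincreasing up to a constant factor, and that $\log(1/a_j)$ grows at most polynomially. Suppose also that the noise has an exponential moment and a positive density whose score grows at most linearly. We prove that the minimax excess risk is then of exact order
$$\max_{L\ge 0}\,(a_1\cdots a_L/n)^{2/(L+2)}.$$
This order is attained by a single predictor, which knows neither $(a_j)$ nor the noise law and runs in time polynomial in $n$. It is a nonlinear analogue of the Hannan–Rissanen method. When $a_j\asymp j^{-\gamma}$, $\gamma>1$, we also determine the minimax order over all real chains with infinite memory that contract in $L^4$. This last result needs no density, but its predictor is neither adaptive nor efficient.

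**Key words:** Infinite memory, same-realization prediction, minimax rate, oracle inequality, data driven, polynomial time.

## 1 Introduction

We observe a stretch $(X_1,\dots,X_n)$ of the stationary solution of
$$X_t=f^*(X_{t-1},X_{t-2},\dots)+\xi_t,\qquad t\in\mathbb Z, \tag{1.1}$$
where the $\xi_t$ are i.i.d. and centered, with unknown variance $\sigma^2$. No parametric form is imposed on $f^*$. For a constant $B\ge2$ and a nonnegative sequence $a=(a_j)_{j\ge1}$, we assume

**A1:** $\quad|f^*(x)-f^*(y)|\le\sum_j a_j|x_j-y_j|,\qquad |f^*(0)|\le B,\qquad \sum_j a_j\le 1-1/B.$

Let $\mathbb F(a)$ be the set of such functions, defined on the sequences with $\sum a_j|x_j|<\infty$. By [10], (1.1) has a unique stationary, causal and integrable solution. Write $f^*_t=f^*(X_{t-1},X_{t-2},\dots)$. The same-realization excess risk of a predictor $\widehat X=\widehat X(X_1,\dots,X_n)$ is
$$\mathcal R(\widehat X)=\mathbb E(X_{n+1}-\widehat X)^2-\sigma^2=\mathbb E(\widehat X-f^*_{n+1})^2 .$$

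Kamila [18] starts from this model and seeks a data driven forecast with a non-asymptotic guarantee. That paper then specializes to linear $f^*$, with coefficients $O(j^{-\gamma})$, $\gamma\ge8$, and to models with $O(\log n)$ lags. We return to the nonlinear problem. We ask how small the risk can be, and whether a tractable procedure can reach that level without knowing $a$.

For linear predictors there is a detailed theory. Efficiency of order selection was proved in [21] for an independent realization and in [16] for the same realization. Finite-sample bounds are given in [12] and [17]. Nonlinear autoregressions of fixed order are treated in [6]. For unbounded memory, [20] and [3] prove oracle inequalities over given families of predictors, and [15] obtains logarithmic rates for a Nadaraya–Watson estimator. These works do not identify the minimax risk over $\mathbb F(a)$.

The closest results concern independent samples. Lipschitz functions of many variables are approximated by tensor expansions in [1] and [7], under Gaussian and other product measures. Minimax bounds for Lipschitz operators under product measures are given in [2], and sharp rates in [19].

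In (1.1) the design is not a product measure. Its law is unknown and is determined by the rough function that we are estimating. The innovations do have a product law, but they are not observed. Moreover, rewriting $f^*_t$ in terms of the innovations can slow the decay of its coefficients, which would give the wrong exponent for geometric $a$.

We get around this with mixed regressors. The most influential lags enter through the observations, and the others through the residuals of a crude pilot fit. On small boxes, the law of this vector is within a constant factor of a product measure. Regressing on pilot residuals is the idea of Hannan and Rissanen [14] for ARMA models.

Our contributions are the following.

(i) Under conditions **A2** and **A3** below, which concern the decay of $a$ and the noise density, one polynomial-time predictor with no tuning parameter has risk at most $C\varepsilon_n^2$, where
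$$\varepsilon_n=\varepsilon_n(a)=\max_{L\ge0}\Big(\frac{a_1\cdots a_L}{n}\Big)^{1/(L+2)}. \tag{1.2}$$

(ii) Under the same conditions, no predictor has maximal risk below $c\varepsilon_n^2$, whatever its computing time.

(iii) For $a_j\asymp j^{-\gamma}$ and every $\gamma>1$, the minimax order is $\varepsilon_n^2$ over all real chains with infinite memory that contract in $L^4$, mixing or not. Here the predictor depends on $a$ and is not efficient.

Section 2 describes the procedure and gives three preliminary results. Section 3 states the main theorems, Section 4 works out examples, and Section 5 contains the proofs.

## 2 Model Aggregation Approach and Preliminary Results

### 2.1 Model Aggregation Approach

For $n\ge3$, set
$$\ell=\log n,\quad N=\lfloor n/2\rfloor,\quad d=\lfloor \ell^{9/10}\rfloor,\quad K=\lceil \ell^{8/5}\rceil,\quad R=(\log \ell)^2,\quad \delta=\ell^{-17/10}.$$
Define the observable events
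$$G_t=\{|X_{t-j}|\le R\ \text{ for } 1\le j\le 2K\}.$$

**Step 1: the pilot.** Cut each side of $[-R,R]^d$ into $\lceil 2R\ell^2\rceil$ equal parts. For each resulting cube $I$, with center $x^I$, let $\widehat\mu_I$ be the mean of $X_t$ over the times $2K<t\le N$ at which $G_t$ holds and $(X_{t-1},\dots,X_{t-d})\in I$.

Consider the vectors $b\in(\ell^{-4}\mathbb N)^d$ with $\sum b_j<1$ and
$$|\widehat\mu_I-\widehat\mu_{I'}|\le\sum_{j\le d}b_j|x^I_j-x^{I'}_j|+3\delta\quad\text{for all }I,I'. \tag{2.1}$$
Among them, choose one minimizing $\max\{(1-\sum b_j)^{-1},\ \max_j j^3b_j\}$, and put
$$\widehat f(x)=\min_I\Big\{\widehat\mu_I+\sum_{j\le d}b_j|x_j-x_j^I|\Big\},\qquad \widehat\xi_t=X_t-\widehat f(X_{t-1},\dots,X_{t-d}).$$
If some cube is never visited, or no $b$ qualifies, take $\widehat f=0$.

**Step 2: the models.** Cut $(-1,1)$ into $2^k$ equal intervals, and let $\mathcal D_k$ be the partition of $\mathbb R$ formed by their preimages under $x\mapsto x/(1+|x|)$. For $L\ge1$, let $\omega_j=1+\max\{0,\log_2(j/L)\}$ and
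$$\mathcal K_L=\Big\{\kappa=(\kappa_j)_{j\ge1}:\ \kappa_j\in\mathbb N,\ \sum_j\omega_j\kappa_j\le L\Big\}.$$

A model is a list of nonnegative integers $m=(J,L,k_1,\dots,k_L)$ with $L\ge1$, $J\le L$ and
$$D_m:=2^{5L+k_1+\dots+k_L}\le n .$$
We put $k_j=0$ for $j>L$. The numbers $k_j+1$, $j\le L$, form a composition of an integer at most $\log_2n$. Hence the collection $\mathcal M_n$ of all models has at most $n^2$ elements.

Model $m$ uses the mixed vector
$$W_t=(X_{t-1},\dots,X_{t-J},\ \widehat\xi_{t-J-1},\dots,\widehat\xi_{t-K}).$$
Its regressor vector $\varphi^m_t$ consists of two families of indicators:

(a) $\mathbb 1_{G_t}\mathbb 1\{W_t\in\Gamma\}$, for each $\kappa\in\mathcal K_L$ supported in $\{1,\dots,K\}$ and each box $\Gamma$ of $\bigotimes_{j\le K}\mathcal D_{k_j+\kappa_j}$;

(b) $\mathbb 1_{G_t^c}\mathbb 1\{(X_{t-1},\dots,X_{t-L})\in\Gamma\}$, for each box $\Gamma$ of $\bigotimes_{j\le L}\mathcal D_{k_j}$.

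By Lemma 2 there are at most $D_m$ regressors.

**Step 3: least squares and weights.** Let $[x]$ be the projection of $x$ onto $[-\ell^2,\ell^2]$, and let $t_0=N+2K+1$. For $t_0\le t\le n+1$, model $m$ issues the ridge forecast of [5, 23],
$$A_t^m=\Big[(\varphi_t^m)^\top\Big(n^{-4}\mathbf I+\sum_{u=t_0}^{t}\varphi_u^m(\varphi_u^m)^\top\Big)^{-1}\sum_{u=t_0}^{t-1}[X_u]\,\varphi_u^m\Big].$$
Let $A_t=A_t(X_1,\dots,X_{t-1})$ be the mean of the $A_t^m$ with weights proportional to
$$\exp\Big\{-\frac1{8\ell^4}\sum_{u=t_0}^{t-1}([X_u]-A_u^m)^2\Big\}.$$

**Step 4: the forecast.** As in [13], apply each map $A_t$, pilot included, to the last $t-1$ observations, and average:
$$\widehat X_{n+1}=\frac1T\sum_{t=t_0}^{n+1}A_t(X_{n-t+2},\dots,X_n),\qquad T=n+2-t_0. \tag{2.2}$$
For the finitely many $n$ with $T\le0$ or $\mathcal M_n=\emptyset$, put $\widehat X_{n+1}=0$.

Step 1 involves $n^{o(1)}$ cubes and $n^{o(1)}$ vectors $b$. The set $\mathcal K_L$ is closed under decreasing a coordinate, so the indices in (a) can be listed in polynomial time. What remains is polynomially many linear systems of size at most $n$. Thus (2.2) takes polynomially many arithmetic operations, comparisons, exponentials and logarithms.

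### 2.2 Notations

- $\mathcal F_t=\sigma(\xi_u,\,u\le t)$, and $\|\cdot\|_r$ is the $L^r$ norm.
- A finite argument of $f^*$ is completed by zeros.
- The positive constants $c,C$ depend only on $B$, and also on $\gamma$ in Theorem 3.3 and Lemma 1. The same holds for the threshold in "$n$ large".
- $V(\varepsilon)=\prod_j\max(1,a_j/\varepsilon)$. If $a$ is nonincreasing, then $V(\varepsilon)=\max_L a_1\cdots a_L\,\varepsilon^{-L}$, so that
$$V(\varepsilon_n)=n\varepsilon_n^2,\qquad n^{-1/2}\le\varepsilon_n\le1. \tag{2.3}$$
- $\pi_k(x)$ is the point nearest to $0$ in the closure of the interval of $\mathcal D_k$ containing $x$. By construction of $\mathcal D_k$,
$$|x-\pi_k(x)|\le2^{1-k}(1+|x|)^2,\qquad |\pi_k(x)|\le 2^k. \tag{2.4}$$

### 2.3 Preliminary Results

We need two further assumptions.

**A2:** The sequence $a$ is nonincreasing, $j^3a_j\le B\,i^3a_i$ for $i\le j$, and $a_j\ge\exp(-Bj^B)$.

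**A3:** $\mathbb E e^{|\xi_0|/B}\le2$, and $\xi_0$ has a positive, locally Lipschitz density $p$ with $|(\log p)'(z)|\le B(1+|z|)$ a.e.

Condition **A2** concerns only the envelope $a$, and it implies $a_j\le Bj^{-3}$. For $B$ large enough, **A3** holds for Gaussian, Laplace and logistic noise, and for finite Gaussian mixtures.

The first proposition shows that the pilot is contractive and uniformly accurate on a large box.

**Proposition 1.** *Assume **A1**–**A3** and let $n$ be large. There is an event $\mathcal E\in\mathcal F_N$ with $\mathbb P(\mathcal E^c)\le n^{-1/4}$ on which*
$$\sum_jb_j\le1-1/B,\qquad b_j\le Bj^{-3},\qquad \sup_{[-R,R]^d}|\widehat f-f^*|\le5\delta .$$

The accuracy $\delta$ is much worse than $\varepsilon_n$. The next proposition, which is the core of the paper, shows that it is nevertheless enough to build a model with the optimal bias and dimension.

**Proposition 2.** *Assume **A1**–**A3** and let $n$ be large. There are $m\in\mathcal M_n$ and an $\mathcal F_N$-measurable vector $\theta$, with entries bounded by $n$ in absolute value, such that*
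$$D_m\le \ell^{-5}n\varepsilon_n^2,\qquad \max_{t_0\le t\le n+1}\mathbb E\big[(\theta^\top\varphi_t^m-f_t^*)^2\mathbb 1_{\mathcal E}\big]\le C\varepsilon_n^2 .$$

The third is a same-realization oracle inequality with leading constant one.

**Proposition 3.** *Assume **A1** and **A3** and let $n$ be large. For every $m\in\mathcal M_n$, every $\mathcal E\in\mathcal F_N$, and every $\mathcal F_N$-measurable $\theta$ with entries bounded by $n$ in absolute value,*
$$\mathcal R(\widehat X_{n+1})\le\max_{t_0\le t\le n+1}\mathbb E\big[(\theta^\top\varphi_t^m-f_t^*)^2\mathbb 1_{\mathcal E}\big]+C\ell^5\frac{D_m}{n}+C\ell^4\,\mathbb P(\mathcal E^c).$$

## 3 Minimax Rates for Same-Realization Prediction

**Theorem 3.1.** *Under **A1**–**A3**, the polynomial-time predictor (2.2) satisfies, for every $n\ge3$,*
$$\mathcal R(\widehat X_{n+1})\le C\,\varepsilon_n(a)^2 .$$
*The constant depends only on $B$. The predictor does not depend on $a$, $B$ or $p$.*

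The lower bound needs less regularity of $a$.

**Theorem 3.2.** *Let $a$ be nonincreasing, with $\sum a_j\le1-1/B$ and $a_1>n^{-1/2}$. Fix any noise law satisfying **A3**. Then*
$$\inf_{\widehat X}\ \sup_{f^*\in\mathbb F(a),\ |f^*|\le1/2}\mathcal R(\widehat X)\ge c\,\varepsilon_n(a)^2 ,$$
*where the infimum is over all measurable functions of $(X_1,\dots,X_n)$.*

Since **A2** gives $a_1\ge e^{-B}$, the two theorems combine as follows.

**Corollary 1.** *Under **A1**–**A3**, for all $n>e^{2B}$,*
$$c\,\varepsilon_n(a)^2\le\inf_{\widehat X}\sup_{f^*\in\mathbb F(a)}\mathcal R(\widehat X)\le\sup_{f^*\in\mathbb F(a)}\mathcal R(\widehat X_{n+1})\le C\,\varepsilon_n(a)^2 .$$

Some comments are in order.

- The square of the $L$-th term in (1.2) is the usual rate for Lipschitz regression in dimension $L$ (see [22]), rescaled by the coefficients. The maximizing $L$ tends to infinity, yet the constants stay bounded. The standard bias bound for a regressogram adds the errors of the $L$ coordinates and would lose a factor $L^2$.
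- Requiring polynomial time, and not knowing $a$ or $p$, costs only a constant factor.
- The constants produced by the proof are large, and we make no claim about moderate sample sizes.

If computing time is ignored, much less is needed for power laws. Let $\mathcal C(a,B)$ be the class of real stationary causal chains $X_t=H(X_{t-1},X_{t-2},\dots;\xi_t)$ of [10], with arbitrary i.i.d. inputs, such that
$$\|H(x;\xi_0)-H(y;\xi_0)\|_4\le\sum_ja_j|x_j-y_j|,\qquad\|H(0;\xi_0)\|_4\le B. \tag{3.1}$$
For these chains, $f^*(x)=\mathbb EH(x;\xi_0)$ and $\mathcal R(\widehat X)=\mathbb E(\widehat X-f^*_{n+1})^2$.

**Theorem 3.3.** *Let $\gamma>1$. Let $a$ be nonincreasing, with $\sum a_j\le1-1/B$ and $B^{-1}j^{-\gamma}\le a_j\le Bj^{-\gamma}$. For $n$ large,*
$$c\,(\log n)^{-2\gamma}\le\inf_{\widehat X}\sup_{\mathcal C(a,B)}\mathcal R(\widehat X)\le C\,(\log n)^{-2\gamma}.$$

This class allows conditional heteroscedasticity, discrete values, and non-mixing processes such as those of [4]. The predictor in the proof depends on $a$ and $B$, and averages over a net of the class. We do not know whether polynomial time suffices when $1<\gamma<3$, or when the noise has no density.

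## 4 Examples

In each example, $A>0$ is small enough that $\sum a_j<1$.

**Polynomial decay.** Let $a_j=Aj^{-\gamma}$ and $x=(A/\varepsilon_n)^{1/\gamma}$. Stirling's formula gives $\log V(\varepsilon_n)=\gamma x+O(\log x)$. By (2.3),
$$\varepsilon_n\sim A(\gamma/\log n)^\gamma .$$
For $\gamma\ge3$, which includes the range of [18], Corollary 1 shows that (2.2) attains the minimax order $(\log n)^{-2\gamma}$.

This order cannot be reached by a function of $O(\log n)$ lags. To see this, take Gaussian noise and $f^*(x)=\sum a_jx_j$. Conditional expectations are linear, and the spectral density is at least $\sigma^2/(8\pi)$. So every function $g$ of $k$ variables satisfies
$$\mathbb E\big(f_t^*-g(X_{t-1},\dots,X_{t-k})\big)^2\ge\frac{\sigma^2}4\sum_{j>k}a_j^2 .$$
For $k=O(\log n)$, the right side is at least of order $(\log n)^{1-2\gamma}$.

**Geometric and stretched exponential decay.** Let $a_j=A\exp(-\beta j^\tau)$ with $\beta>0$ and $0<\tau\le1$. Put $x=\log(A/\varepsilon_n)$. Comparison with an integral gives
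$$\log V(\varepsilon_n)=\sum_j(x-\beta j^\tau)_+=\frac{\tau}{1+\tau}\,\beta^{-1/\tau}x^{1+1/\tau}+O(x).$$
Hence (2.3) determines $x$ up to $O(1)$. Under **A3**, the minimax risk is of exact order
$$\exp\Big\{-2\beta^{1/(1+\tau)}\big((1+1/\tau)\log n\big)^{\tau/(1+\tau)}\Big\}.$$
For geometric decay, this is $\exp(-\sqrt{8\beta\log n})$, with no logarithmic factor.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

For $n$ large, Propositions 1–3 give
$$\mathcal R(\widehat X_{n+1})\le C\varepsilon_n^2+C\ell^4n^{-1/4}.$$
Taking $L=8$ in (1.2) and using **A2** gives $\varepsilon_n^2\ge cn^{-1/5}$, which absorbs the last term. For the remaining $n$, the risk is bounded because $|\widehat X_{n+1}|\le\ell^2$, while $\varepsilon_n^2\ge1/n\ge c$. ∎

### 5.2 Proof of Theorem 3.2

Let $L=\#\{j:a_j>\varepsilon_n\}$. By (2.3) and $a_1>n^{-1/2}$, we have $L\ge1$. Moreover,
$$a_1\cdots a_L=n\varepsilon_n^{L+2},\qquad L\varepsilon_n\le1,\qquad L\le\sqrt n .$$
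Put $s=\eta\varepsilon_n$ and $r=16Ls$, where $\eta\le1/2$ is a small constant depending on $B$. Equip $\mathbb R^L$ with the norm $|x|_a=\sum_{j\le L}a_j|x_j|$.

*The prior.* We use a random partition by balls, as in [9]. Take a unit-rate Poisson process on $\mathbb R^L\times[0,\infty)$, and read the last coordinate as time. Assign each $x$ to the earliest point located within distance $r$ of $x$. This defines a partition $\Pi$ into cells of diameter at most $2r$.

The closed ball of radius $2s$ around a fixed $x$ lies in a single cell whenever the earliest point within distance $r+2s$ is within distance $r-2s$. This has probability
$$\Big(\frac{r-2s}{r+2s}\Big)^L\ge\Big(1-\frac1{4L}\Big)^L\ge\frac34. \tag{5.1}$$

Give each cell $S$ an independent uniform sign $e_S$, and set
$$f(x)=e_S\min\{s,\operatorname{dist}(x,S^c)\},\qquad x\in S .$$
This function is 1-Lipschitz on each cell. If $x$ and $y$ are in different cells, the open balls of radii $|f(x)|$ and $|f(y)|$ around them lie in those cells, so $|f(x)|+|f(y)|\le|x-y|_a$. Thus $f\in\mathbb F(a)$ and $|f|\le s$.

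*Removing the initial condition.* Let $X'_t=0$ for $t\le0$, and $X'_t=f(Z_t)+\xi_t$ for $t\ge1$, where $Z_t=(X'_{t-1},\dots,X'_{t-L})$. Given $f$ and $(X_t)_{t\le0}$, the transition kernels of $X$ and $X'$ agree at times $t>L$. At times $1,\dots,L$, they differ by a translation of at most $2s$. By Lemma 3, the laws of $(X_1,\dots,X_n)$ and $(X'_1,\dots,X'_n)$ are within total variation $CLs\le C\eta$.

*The current cell.* Let $\zeta=(\xi_n,\dots,\xi_{n-L+1})$, and let $S$ be its cell. The vector $\zeta$ is independent of $\Pi$, and $|Z_{n+1}-\zeta|_a\le s$. By (5.1), with probability at least $3/4$,
$$Z_{n+1}\in S\quad\text{and}\quad|f(Z_{n+1})|=s. \tag{5.2}$$

For $t\le n-L$, the vector $\zeta$ is independent of $Z_t$. A ball of radius $2r$ has volume $(4r)^L/(L!\,a_1\cdots a_L)$. Therefore, for small $\eta$,
$$\sum_{t=1}^{n-L}\mathbb P(Z_t\in S)\le \frac{n\,(64\,\mathrm e\,\|p\|_\infty s)^L}{a_1\cdots a_L}\le(C\eta)^L\varepsilon_n^{-2}\le\varepsilon_n^{-2}. \tag{5.3}$$

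Reversing the sign of $S$ changes the log-likelihood of $(X'_1,\dots,X'_n)$ by
$$\Lambda=\sum_{t=1}^n\mathbb 1\{Z_t\in S\}\log\frac{p(\xi_t+2f(Z_t))}{p(\xi_t)} .$$
For $t\le n-L$, condition on $\Pi$, the signs, $\zeta$ and $\xi_1,\dots,\xi_{t-1}$. By Lemma 3, the conditional mean and second moment of the $t$-th term are at most $Cs^2\mathbb 1\{Z_t\in S\}$ in absolute value. By (5.3), the sum of these terms has a martingale part of $L^2$ norm at most $C\eta$ and a compensator of $L^1$ norm at most $C\eta^2$. The last $L$ terms have total $L^1$ norm at most $CLs\le C\eta$.

So $\mathbb E|\Lambda|\le C\eta$. For small $\eta$, the event (5.2) and the bound $|\Lambda|\le1$ hold together with probability at least $1/2$.

*Conclusion.* Given $\Pi$, the likelihood factorizes over the cells. Consider the event that $|f(Z_{n+1})|=s$ and that the posterior log-odds of the sign of the cell of $Z_{n+1}$ lie in $[-1,1]$. This event is determined by $\Pi$ and $X'_1,\dots,X'_n$, and we have just shown that its probability is at least $1/2$. On it, each sign has posterior probability at least $1/(1+\mathrm e)$. Hence every predictor satisfies
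$$\mathbb P\big(|\widehat X(X'_1,\dots,X'_n)-f(Z_{n+1})|\ge s\big)\ge1/8 .$$
For the stationary process, the corresponding probability is at least $1/8-C\eta\ge1/16$. The Bayes risk is therefore at least $s^2/16$. ∎

### 5.3 Proof of Theorem 3.3

For the lower bound, apply Theorem 3.2 with standard Gaussian noise, and take $L=\lceil\log n\rceil$ in (1.2). These chains belong to $\mathcal C(a,B)$ because $1/2+3^{1/4}\le2$.

For the upper bound, replace $H(x;\cdot)$ by the quantile function of $H(x;\xi_0)$, driven by uniform variables $U_t$. The monotone coupling minimizes the $L^4$ distance, so (3.1) still holds. The stationary law is unchanged, since it is the limit of the recursion started from zero in the remote past. All chains of the class now live on one probability space, and $\|X_0\|_4\le B^2$.

*Sensitivity to one input.* Let $\chi$ be nondecreasing on $(0,1)$. Let $U$ be uniform, and let $U'$ be redrawn uniformly in the dyadic interval of length $2^{-k}$ containing $U$. Then
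$$\mathbb E(\chi(U)-\chi(U'))^2\le7\cdot2^{-k/2}\|\chi\|_4^2 .$$
Indeed, the oscillations of $\chi$ on the interior intervals sum to at most $2\cdot2^{k/4}\|\chi\|_4$, so these intervals contribute at most $4\cdot2^{-k/2}\|\chi\|_4^2$. By Cauchy–Schwarz, the extreme intervals contribute at most $3\cdot2^{-k/2}\|\chi\|_4^2$.

View $X_0$ as a function whose $j$-th coordinate is $U_{1-j}$, and redraw this coordinate as above. This is a local version of the coupling in [24]. By (3.1), the $L^2$ change in $X_0$ is at most $\psi_{j-1}$ times the change in $X_{1-j}$, with $\psi$ as in Lemma 1. In the notation of Lemma 2,
$$\|X_0-E_{j,k}X_0\|_2^2\le Cj^{-2\gamma}2^{-k/2}.$$

*A net of the class.* For $j\le L$, cut the $j$-th coordinate at level $k_j=\lceil4\gamma\log_2(L/j)\rceil$. This gives at most $2^L(L^L/L!)^{4\gamma}\le C^L$ boxes. Apply Lemma 2 on each box and average. We obtain a space of dimension at most $C^L$, the same for all chains, whose squared distance to $X_0$ is at most
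$$\frac CL\Big(L\cdot L^{-2\gamma}+\sum_{j>L}\omega_jj^{-2\gamma}\Big)\le CL^{-2\gamma}.$$

Take $L=\lfloor c\log n\rfloor$ with $c$ small. A volume argument yields at most $\exp(\sqrt n)$ chains $X^i\in\mathcal C(a,B)$ such that every chain of the class satisfies $\|X_0-X_0^i\|_2\le CL^{-\gamma}$ for some $i$.

Let $f^i$ be the regression function of $X^i$. Conditioning on $(U_t)_{t<0}$ gives
$$\|f_0^*-f^i(X^i_{-1},X^i_{-2},\dots)\|_2\le CL^{-\gamma}.$$
The Lipschitz property of $f^i$ then gives
$$\|f_0^*-f^i(X_{-1},\dots,X_{-N})\|_2\le CL^{-\gamma}+CN^{1-\gamma}\le CL^{-\gamma}.$$

*The predictor.* Clip the observations and the forecasts $f^i(X_{t-1},\dots,X_{t-N})$ at $\pm Y$, where $Y=n^{1/8}$. Combine the forecasts over $N<t\le n+1$ by exponential weights, and average as in (2.2).

Now argue as in (5.11) and (5.12) below. By Lemma 4(ii), the mean regret is at most $CY^2n^{-1/2}$. By the fourth moment bound, the clipping errors are at most $CY^{-2}$. The risk is thus at most $CL^{-2\gamma}+Cn^{-1/4}$. ∎

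### 5.4 Proof of Proposition 1

Let
$$\Omega_t=\{|\xi_{t-j}|\le j^{3/4}\ \text{ for all }j>2K\}\in\mathcal F_{t-2K-1}.$$
By **A3**, $\mathbb P(\Omega_t^c)\le C\exp(-c\ell^{6/5})\le n^{-10}$. By Lemma 1, on $\Omega_t$ we have $|X_{t-j}|\le Cj^{3/4}$ for $j>2K$. Hence, on $G_t\cap\Omega_t$ and for $0\le j\le K$,
$$|f^*_{t-j}-f^*(X_{t-j-1},\dots,X_{t-j-d})|\le CRd^{-2}+CK^{-5/4}\le\delta/4. \tag{5.4}$$

For a cube $I$, let $\iota_t$ be the indicator of $G_t\cap\{(X_{t-1},\dots,X_{t-d})\in I\}$. Put
$$\Omega'_t=\Omega_t\cap\{|X_{t-j}|\le R\text{ for }d<j\le2K\}\in\mathcal F_{t-d-1}.$$
On $\Omega'_t$, Lemma 3 bounds the conditional density of $(X_{t-1},\dots,X_{t-d})$ on $[-R,R]^d$ from below by $\exp(-CdR^2)$. Each cube has volume at least $(2\ell^2)^{-d}$. Therefore
$$\mathbb E[\iota_t\mid\mathcal F_{t-d-1}]\ge n^{-1/16}\,\mathbb 1_{\Omega'_t}. \tag{5.5}$$

Let $\mathcal E$ be the event on which the following hold, with $t$ ranging over $(2K,N]$.

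1. All the $\Omega_t$ occur.
2. At least $n/4$ values of $t$ satisfy $\max_{1\le j\le3K}|\xi_{t-j}|\le R/(2B)$.
3. For every cube, $|\sum_t\iota_t\xi_t|\le n^{3/4}$ and $|\sum_t(\iota_t-\mathbb E[\iota_t\mid\mathcal F_{t-d-1}])|\le n^{3/4}$.

The events counted in 2 are $3K$-dependent, and their probability tends to one. By Chebyshev's inequality, 2 fails with probability at most $CK/n$. In 3, the first sum is a martingale, and the terms of the second are uncorrelated at distance $d$ or more. Both variances are at most $Cdn$, and there are $n^{o(1)}$ cubes. So $\mathbb P(\mathcal E^c)\le n^{-1/4}$.

Work on $\mathcal E$. By Lemma 1, each $t$ counted in 2 satisfies $|X_{t-j}|\le B^2+R/2+CK^{-5/4}\le R$ for $j\le2K$, so $\Omega_t'$ occurs. By (5.5) and 3, each cube is visited at least $n^{7/8}$ times. Together with (5.4), this gives
$$|\widehat\mu_I-f^*(x^I)|\le\delta/4+\ell^{-2}+n^{-1/8}\le\delta .$$

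Rounding $a_1,\dots,a_d$ down to the grid therefore gives a vector satisfying (2.1). The two bounds on the selected $b$ follow from its minimality. Finally, (2.1) gives $\widehat\mu_I-3\delta\le\widehat f(x^I)\le\widehat\mu_I$. Both $\widehat f$ and $f^*$ vary by at most $\ell^{-2}$ on a cube, so $|\widehat f-f^*|\le5\delta$ on $[-R,R]^d$. ∎

### 5.5 Proof of Proposition 2

**Step 1: choice of the model.** Let $\varepsilon=C_0\varepsilon_n$, where $C_0\ge\mathrm e$ is an absolute constant fixed below. Let $L_0=\#\{j:a_j\ge\varepsilon\}$. By (2.3),
$$C_0^{L_0}V(\varepsilon)\le n\varepsilon_n^2\le n, \tag{5.6}$$
so $L_0\le\ell$. By **A2**,
$$a_j\le B\varepsilon\big((L_0+1)/j\big)^3\qquad(j>L_0). \tag{5.7}$$

In particular, at most $C(L_0+1)$ coefficients exceed $\varepsilon_n$, and (2.3) gives $n\le\varepsilon_n^{-C(L_0+1)}$. Also, $\varepsilon>a_{L_0+1}\ge\exp(-B(L_0+1)^B)$. It follows that
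$$c\,\ell^{1/(B+1)}\le L_0\le\ell. \tag{5.8}$$

Put
$$M=L_0^{11/10},\qquad q=\lceil L_0^{9/10}\rceil,\qquad J=\#\{j:a_j\ge M\varepsilon\},\qquad L=L_0+q\le2L_0 .$$
For $j\le L$, let $2^{k_j}$ be the least power of two that is at least $u_j$, where
$$u_j=\begin{cases}a_j/\varepsilon,&j\le J,\\ M,&J<j\le J+q,\\ a_{j-q}/\varepsilon,&J+q<j\le L.\end{cases}$$
The $q$ middle coordinates act as a buffer between the observations and the remaining residuals.

For $m=(J,L,k_1,\dots,k_L)$,
$$D_m\le64^LM^qV(\varepsilon)\le C_1^{L_0}V(\varepsilon),$$
with $C_1\ge1$ absolute. Take $C_0=\mathrm eC_1$. Then (5.6) and (5.8) give $D_m\le \mathrm e^{-L_0}n\varepsilon_n^2\le\ell^{-5}n\varepsilon_n^2$. In particular, $m\in\mathcal M_n$.

**Step 2: mixed coordinates.** Fix $t\ge t_0$ and an outcome of the pilot in $\mathcal E$. Let $\psi$ be the sequence of Lemma 1 built from $b$, so that $\psi_j\le C(1+j)^{-3}$.

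Given $w\in\mathbb R^K$ and $z=(w_{K+1},\dots,w_{K+d})$, define $y_{K+d},\dots,y_1$ by
$$y_j=w_j+\widehat f(y_{j+1},\dots,y_{j+d})\quad(J<j\le K),\qquad y_j=w_j\quad\text{otherwise}.$$
For fixed $z$, the map $w\mapsto(y_1,\dots,y_K)$ is a triangular bijection that preserves Lebesgue measure. If $w=W_t$ and $z=z_t:=(X_{t-K-1},\dots,X_{t-K-d})$, then $y_j=X_{t-j}$.

By downward induction, for $J<i\le k$, the Lipschitz coefficient of $y_i$ in $w_k$ is at most $\psi_{k-i}$. Hence $F(w,z)=f^*(y_1,\dots,y_K)$ has Lipschitz coefficient at most $\alpha_k$ in $w_k$, where
$$\alpha_k=a_k\quad(k\le J),\qquad\alpha_k=\sum_{J<i\le k}a_i\psi_{k-i}\quad(k>J).$$
We claim that
$$\alpha_j2^{-k_j}\le C\varepsilon\min\{1,(L/j)^3\}\qquad\text{for all }j. \tag{5.9}$$

- For $j\le J+q$, we have $\alpha_j\le B\varepsilon u_j$.
- For $j>J+q$, split the sum at $i=j-q$. This gives $\alpha_j\le Ba_{j-q}+CM\varepsilon q^{-2}\le C(a_{j-q}+\varepsilon)$, which proves (5.9) for $j\le2L$.
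- For $j>2L$, split the sum at $i=j/2$. Since $\sum_{i>J}a_i\le CLM\varepsilon$, (5.7) gives $\alpha_j\le C\varepsilon(L/j)^3+CLM\varepsilon j^{-3}\le C\varepsilon(L/j)^3$.

Let $\mathcal W=[-3R,3R]^K$. On $G_t$, we have $W_t\in\mathcal W$ and $z_t\in[-R,R]^d$. By (5.9), on this event,
$$|f_t^*-F(W_t,0)|\le\sum_{j>K}a_j|X_{t-j}|+CR\,\varepsilon L^3K^{-2}. \tag{5.10}$$
By (5.7) and (5.8), the right side has $L^2$ norm at most $C\varepsilon$.

**Step 3: the law of $W_t$ is locally almost a product.** Set
$$h(w,z)=\prod_{j\le J}p\big(y_j-\widehat f(y_{j+1},\dots,y_{j+d})\big),\qquad \nu(dw)=\prod_{j\le J}dw_j\prod_{J<j\le K}p(w_j)\,dw_j .$$

Given $\mathcal F_{t-K-1}$, which contains $\mathcal F_N$, the density of $(X_{t-1},\dots,X_{t-K})$ is the product of the $p(\xi_{t-j})$, $j\le K$. On $G_t\cap\Omega_t$, Proposition 1 and (5.4) give $|\widehat\xi_{t-j}-\xi_{t-j}|\le6\delta$ and $|\widehat\xi_{t-j}|\le3R$. By **A3**,
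$$\prod_{j\le K}\frac{p(\xi_{t-j})}{p(\widehat\xi_{t-j})}\le\exp(CKR\delta)\le2 .$$
Thus the conditional law of $W_t$, restricted to $G_t\cap\Omega_t$, is at most $2h(w,z_t)\mathbb 1_{\mathcal W}(w)\,\nu(dw)$.

Call *base boxes* the intersections of $\mathcal W$ with the boxes of $\bigotimes_{j\le K}\mathcal D_{k_j}$, discarding null sets. Let $w,w'$ lie in the same base box, and let $z,z'\in[-R,R]^d$. Then $|w_k-w'_k|\le CR^2/M$ for $k\le J+q$, and $|w_k-w_k'|\le6R$ for all other $k$. All the corresponding $y_j$ are at most $CR$ in absolute value.

The argument of the $j$-th factor of $h$ has Lipschitz coefficient at most $\psi_{k-j}$ in $w_k$, for $k\ge j$. Also, $\sum_{j\le J}\psi_{k-j}\le C(k-J)^{-2}$ for $k>J$. By **A3** and (5.8),
$$|\log h(w,z)-\log h(w',z')|\le CR\Big(\frac{LR^2}{M}+\frac Rq\Big)\le1 .$$

Let $Q(dw)=h(w,0)\,\nu(dw)$. This is the law of $w$ when $y$ follows the recursion driven by $\widehat f$ and by noise of density $p$, started from zero. In particular, $\int(1+|w_j|)^4\,dQ\le C$ for every $j$.

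For a base box $\Gamma$, let $\nu_\Gamma$ be the normalized restriction of $\nu$ to $\Gamma$. It is a product probability measure. We have shown two facts:

- on $\Gamma$, the measure $Q$ is within a factor $\mathrm e$ of $Q(\Gamma)\nu_\Gamma$;
- the conditional law of $W_t$, restricted to $G_t\cap\Omega_t$, is at most $C\sum_\Gamma Q(\Gamma)\nu_\Gamma$.

**Step 4: approximation on $G_t$.** Apply Lemma 2 to $F=F(\cdot,0)$ under each $\nu_\Gamma$, using the traces of $\mathcal D_{k_j+k}$, $k\ge0$, as partitions of the $j$-th side. Replacing $w_j$ by $\pi_{k_j+k}(w_j)$ in $F$ gives a function in the range of $E_{j,k}$. So (2.4) yields
$$\|F-E_{j,k}F\|_{L^2(\nu_\Gamma)}^2\le\alpha_j^2\,4^{1-k_j-k}\int(1+|w_j|)^4\,d\nu_\Gamma .$$

Let $v$ be the function obtained by gluing the approximations over the base boxes. The first fact of Step 3 and (5.9) give
$$\sum_\Gamma Q(\Gamma)\|F-v\|^2_{L^2(\nu_\Gamma)}\le\frac CL\sum_j\omega_j\alpha_j^24^{-k_j}\le\frac{C\varepsilon^2}L\Big(L+\sum_{j>L}\omega_j(L/j)^6\Big)\le C\varepsilon^2 .$$

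The variable $\mathbb 1_{G_t}v(W_t)$ is a combination of the regressors (a). Its coefficients are $\mathcal F_N$-measurable, do not depend on $t$, and are at most $C2^LR\le n$ in absolute value. The second fact of Step 3 and (5.10) give
$$\mathbb E\big[(v(W_t)-f_t^*)^2\mathbb 1_{\mathcal E\cap G_t\cap\Omega_t}\big]\le C\varepsilon^2 .$$
Since $|v|\le n^2$ and $\mathbb P(\Omega_t^c)\le n^{-10}$, the event $\mathcal E\cap G_t\cap\Omega_t^c$ adds at most $C/n\le C\varepsilon^2$.

**Step 5: approximation off $G_t$.** On $G_t^c$, use
$$f^*\big(\pi_{k_1}(X_{t-1}),\dots,\pi_{k_L}(X_{t-L})\big).$$
By (2.4), this is a combination of the regressors (b) with coefficients bounded by $n$. Since $2^{k_j}\ge a_j/\varepsilon$, its error is at most
$$2\varepsilon\sum_{j\le L}(1+|X_{t-j}|)^2+\sum_{j>L}a_j|X_{t-j}| ,$$
which has $L^4$ norm at most $CL\varepsilon$. By Lemma 1, $\mathbb P(G_t^c)\le CK\mathrm e^{-cR}\le\ell^{-4}$. By Cauchy–Schwarz, this part contributes at most $CL^2\varepsilon^2\ell^{-2}\le C\varepsilon^2$.

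Let $\theta$ collect the coefficients of Steps 4 and 5 on $\mathcal E$, and put $\theta=0$ elsewhere. This proves the proposition. ∎

### 5.6 Proof of Proposition 3

Put $v_t=\theta^\top\varphi_t^m$. Then $|v_t|\le n^2$ and $\|\theta\|^2\le n^3$. Clipping a forecast can only bring it closer to $[X_t]$. So Lemma 4 gives, for every outcome,
$$\sum_{t=t_0}^{n+1}\big\{(A_t-[X_t])^2-(v_t-[X_t])^2\big\}\le C\ell^5D_m .$$
The $t$-th term equals
$$(A_t-f_t^*)^2-(v_t-f_t^*)^2-2(A_t-v_t)\xi_t+2(A_t-v_t)(X_t-[X_t]). \tag{5.11}$$

Multiply by $\mathbb 1_{\mathcal E}$ and take expectations. The third term vanishes. By Lemma 1, the fourth is at most $Cn^2\exp(-c\ell^2)\le C/n$ in absolute value. The same tail bound gives
$$\mathbb E[(A_t-f_t^*)^2\mathbb 1_{\mathcal E^c}]\le8\ell^4\,\mathbb P(\mathcal E^c)+C/n .$$

Finally, by stationarity, $(X_{n-t+2},\dots,X_n,f^*_{n+1})$ has the law of $(X_1,\dots,X_{t-1},f_t^*)$. Jensen's inequality therefore gives
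$$\mathcal R(\widehat X_{n+1})\le\frac1T\sum_{t=t_0}^{n+1}\mathbb E(A_t-f_t^*)^2. \tag{5.12}$$
Since $T\ge n/3$ for $n$ large, the result follows. ∎

### 5.7 Technical Lemmas

**Lemma 1.** *Let $b_j\ge0$ and $\sum b_j\le1-1/B$. Define $\psi_0=1$ and $\psi_j=\sum_{i=1}^jb_i\psi_{j-i}$. Then $\sum\psi_j\le B$. If $b_j\le Bj^{-\gamma}$, then $\psi_j\le C(1+j)^{-\gamma}$. Under **A1** and **A3**, with $b=a$,*
$$|X_t|\le\sum_{i\ge0}\psi_i(B+|\xi_{t-i}|),\qquad\mathbb E\exp(|X_t|/B^2)\le2\mathrm e .$$

*Proof.* The sequence $\psi$ is the sum of the convolution powers $b^{*k}$, $k\ge0$, which gives the first claim. If $k$ integers sum to $j$, one of them is at least $j/k$. Hence $b^{*k}_j\le k(1-1/B)^{k-1}B(j/k)^{-\gamma}$, and summing over $k$ gives the second claim.

For the bound on $|X_t|$, iterate $|X_t|\le B+|\xi_t|+\sum a_j|X_{t-j}|$. The remainder tends to zero in $L^1$. The exponential moment follows by Jensen's inequality. ∎

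The next lemma is a multiresolution form of the Efron–Stein decomposition [11]. The gain of the factor $1/L$ is the tensorization effect used for polynomial expansions in [1] and [7]. Step functions suit our purpose because their span does not depend on the product measure, which is unknown here.

**Lemma 2.** *Let $\nu$ be a finite or countable product of probability measures. On the $j$-th factor, let $(\mathcal P_{j,k})_{k\ge0}$ be nested partitions generating its $\sigma$-field, with $|\mathcal P_{j,k}|\le2^k$. Let $E_{j,k}$ average the $j$-th coordinate over the cells of $\mathcal P_{j,k}$. Then*
$$\sum_{\kappa\in\mathcal K_L}2^{\sum_j\kappa_j}\le22^L .$$
*Moreover, for $F\in L^2(\nu)$, there is $v=\sum_{\kappa\in\mathcal K_L}F_\kappa$, with $F_\kappa$ constant on the boxes of $\bigotimes_j\mathcal P_{j,\kappa_j}$ and $|F_\kappa|\le2^L\sup|F|$, such that*
$$\|F-v\|_2^2\le\frac1L\sum_j\omega_j\sum_{k\ge0}\|F-E_{j,k}F\|_2^2 .$$

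*Proof.* We have $2\cdot4^{-\omega_j}=\frac12\min\{1,(L/j)^2\}$. The first sum is therefore at most
$$4^L\prod_j\sum_{k\ge0}(2\cdot4^{-\omega_j})^k\le4^L\prod_j\big(1+\min\{1,(L/j)^2\}\big)\le(8\mathrm e)^L\le22^L .$$

For finitely supported $\kappa$, put $F_\kappa=\prod_j(E_{j,\kappa_j}-E_{j,\kappa_j-1})F$, with $E_{j,-1}=0$. These functions are orthogonal and sum to $F$. An index in $\mathcal K_L$ has at most $L$ nonzero entries, which gives the uniform bound.

Since $\|F-E_{j,k}F\|_2^2=\sum_{\kappa:\kappa_j>k}\|F_\kappa\|_2^2$, we obtain
$$\sum_{\kappa\notin\mathcal K_L}\|F_\kappa\|_2^2\le\frac1L\sum_j\omega_j\sum_\kappa\kappa_j\|F_\kappa\|_2^2=\frac1L\sum_j\omega_j\sum_{k\ge0}\|F-E_{j,k}F\|_2^2 .\qquad∎$$

**Lemma 3.** *Under **A3**, $\|p\|_\infty\le\int|p'|\le C$ and $p(z)\ge c\exp(-Cz^2)$. For $|u|\le c$, the variable $\lambda=\log\{p(\xi_0+u)/p(\xi_0)\}$ satisfies $\mathbb E\lambda^2+|\mathbb E\lambda|\le Cu^2$.*

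*Proof.* First, $\int|p'|\le B\,\mathbb E(1+|\xi_0|)$. By Markov's inequality, $p(z_0)\ge c$ for some $|z_0|\le C$. Integrating the bound on the score from $z_0$ gives the lower bound on $p$.

For $|u|\le1$, we have $|\lambda|\le B|u|(2+|\xi_0|)$, which bounds $\mathbb E\lambda^2$. Since $\mathbb E\mathrm e^\lambda=1$,
$$|\mathbb E\lambda|=\mathbb E(\mathrm e^\lambda-1-\lambda)\le\mathbb E[\lambda^2\mathrm e^{|\lambda|}]\le Cu^2$$
as soon as $|u|\le1/(2B^2)$. ∎

The last lemma recalls two published deterministic bounds. Part (i) is from [5, 23], and part (ii) is from [8, Section 3.3].

**Lemma 4.** *Let $y_1,\dots,y_T\in[-Y,Y]$.*

*(i) Let $\varphi_t\in[-1,1]^D$, $\lambda>0$, and $\widehat y_t=\varphi_t^\top(\lambda\mathbf I+\sum_{u\le t}\varphi_u\varphi_u^\top)^{-1}\sum_{u<t}y_u\varphi_u$. For every $\theta\in\mathbb R^D$,*
$$\sum_t(\widehat y_t-y_t)^2\le\sum_t(\theta^\top\varphi_t-y_t)^2+\lambda\|\theta\|^2+Y^2D\log(1+T/\lambda).$$

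*(ii) Average $P$ sequences of forecasts in $[-Y,Y]$, with weights proportional to $\exp\{-(\text{past cumulative squared error})/(8Y^2)\}$. The cumulative squared error of the average exceeds that of the best sequence by at most $8Y^2\log P$.*
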